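# A Sharp Sampling Threshold for Estimating the Optimal Dividend Barrier under Diffusion and Completely Monotone Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer's surplus is recorded every $h$ time units up to time $T\to\infty$, with $h$ bounded. We ask how small $h$ must be to estimate the optimal dividend barrier $\vartheta_0$ well. We consider Lévy insurance risk processes with a completely monotone claim density and a bounded premium rate, whose volatility $\sigma$ and barrier $\vartheta_0$ are bounded above and away from zero. Let $\rho$ be the supremum of $\sigma/\vartheta_0$ over this class. The minimax mean absolute error has a sharp threshold at
$$h^*=\frac{3\pi^2}{\rho^2}\,\frac{\log\log T}{(\log T)^2}.$$
The rate $T^{-1/2}$ is attained if $\limsup h/h^*<1$, and no estimator attains it if $\liminf h/h^*>1$. A polynomial rate is possible if and only if $h\log T$ is bounded. When $h\log T$ is bounded away from zero, the logarithm of the reciprocal risk has exact order $h^{-1/6}(\log T)^{5/6}$. The lower bounds cover the quasi-process estimator of Shimizu and Shiraishi with any number of permutations.

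## 1 Introduction

The surplus of an insurance portfolio is commonly described by a Lévy insurance risk process. Premiums arrive at a constant rate, claims accumulate as a subordinator, and a Brownian term accounts for the remaining fluctuations. In the dividend problem of de Finetti (1957), a barrier strategy pays out all surplus above a fixed level. The optimal barrier $\vartheta_0$ maximizes the expected discounted dividends paid before ruin. Avram, Palmowski and Pistorius (2007) expressed this value through the scale function. Loeffen (2008) showed that a barrier is optimal among all dividend strategies when the claim density is completely monotone. This covers exponential claims, their mixtures and Pareto claims.

Less is known about estimating $\vartheta_0$. Shiraishi and Lu (2018) treated the Cramér–Lundberg model. Shimizu and Shiraishi (2022) considered one Lévy path observed with mesh $h$ up to time $T$. They shuffled its increments to obtain many "quasi-processes", and showed that the resulting M-estimator is consistent when $h\to0$, $T\to\infty$ and enough permutations are used. They give no rate, and the 2026 revision of their companion paper (Shimizu and Shiraishi 2021) leaves the rate open for its dividend examples. Irie and Shimizu (2024) obtained the rate $T^{-1/2}$ for a fixed truncation of a series for the scale function. They assume that $hT\to0$ and that the large claims are also observed.

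The simulations of Shimizu and Shiraishi (2022) show a persistent bias when $h$ is not small. This raises the question of how far their high-frequency assumption can be relaxed by any method. We answer it for the class $\mathcal P$ of Definition 1, which has completely monotone claims, a nondegenerate Brownian part and bounded parameters. On this class:

- The rate $T^{-1/2}$ needs only about $T(\log T)^2/\log\log T$ observations. We identify the exact constant in this threshold.
- Polynomial rates are lost when $h\log T\to\infty$.
- At a fixed mesh, the minimax risk lies between $e^{-C(\log T)^{5/6}}$ and $e^{-C'(\log T)^{5/6}}$ for some $C,C'>0$.

Every law in $\mathcal P$ meets the model conditions of the consistency theorem of Shimizu and Shiraishi (2022). The lower bounds therefore limit every uniform improvement of that theorem.

Several of our tools are borrowed. The pilot estimator adapts the minimum distance method of Neumann and Reiß (2009), who found logarithmic rates at a fixed mesh when there is a Brownian part and no shape constraint. We refine it by a one-step correction in the manner of Le Cam (see van der Vaart 1998, Section 5.7). Rates between logarithmic and polynomial are known in deconvolution (Butucea and Tsybakov 2008). For the stability of analytic continuation, see Trefethen (2020) and Brown and Grabovsky (2024). The lower bounds build a process from its scale function, as in Kyprianou and Rivero (2008). They also use the functions $x^{i\omega}$, whose role in Laplace inversion appears in McWhirter and Pike (1978).

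Section 2 introduces the model and Section 3 the estimators. Section 4 states the main results, and Section 5 draws their consequences for sampling schemes. The proofs are collected in Section 6.

## 2 Optimal Dividend Barrier

Fix an initial surplus $u>0$, a discount rate $r>0$ and a bounded interval $\Theta=(u,\bar\vartheta)$. Let
$$X_t=u+ct+\sigma B_t-S_t ,$$
where $\sigma>0$, $B$ is a standard Brownian motion and $S$ is an independent driftless subordinator. The Lévy measure $\nu$ of $S$ has the completely monotone density $x\mapsto\int te^{-tx}\,\Pi(dt)$, where $\Pi$ is a measure on $(0,\infty)$. We assume $\int x^2\nu(dx)<\infty$ and the net profit condition $\mathbb E S_1=\int t^{-1}\Pi(dt)<c$. We call the law $P$ of such a process a *model*. Its Laplace exponent is
$$\psi(\lambda)=\log\mathbb E e^{\lambda(X_1-u)}=c\lambda+\frac{\sigma^2}{2}\lambda^2-\int\frac{\lambda}{\lambda+t}\,\Pi(dt).\tag{1}$$

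Let $\Phi$ be the positive root of $\psi=r$. The scale function $W$ is the continuous function on $[0,\infty)$ whose Laplace transform is
$$G(\lambda)=\frac1{\psi(\lambda)-r},\qquad\lambda>\Phi .$$
Under a barrier $\vartheta\ge u$, the dividends paid up to time $t$ are $\xi^\vartheta_t=(\sup_{t'\le t}X_{t'}-\vartheta)^+$. Ruin occurs at the first time $\tau^\vartheta$ at which $X-\xi^\vartheta<0$. By Avram, Palmowski and Pistorius (2007),
$$v(\vartheta):=\mathbb E\int_0^{\tau^\vartheta}e^{-rt}\,d\xi_t^\vartheta=\frac{W(u)}{W'(\vartheta)} .$$
The optimal barrier $\vartheta_0=\vartheta_0(P)$ is the maximizer of $v$ on $\bar\Theta$. It is unique by Lemma 1 below. We write $G_P$, $W_P$ and so on when the model must be specified.

**Definition 1.** Fix $\bar c>0$ and $0<\underline\sigma\le\bar\sigma$. The class $\mathcal P$ consists of all models with $c\le\bar c$, $\sigma\in[\underline\sigma,\bar\sigma]$ and $\vartheta_0\in\Theta$. We assume that $\mathcal P$ is nonempty, and put
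$$\rho=\sup_{P\in\mathcal P}\frac{\sigma_P}{\vartheta_0(P)},\qquad\gamma=\frac2u .$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on quantities declared fixed.

**Lemma 1.** *(a) For every model there is a measure $\mu$ on $(0,\infty)$, of total mass $a=1/\psi'(\Phi)$, such that*
$$G(\lambda)=\frac a{\lambda-\Phi}-\int\frac{\mu(dt)}{\lambda+t},\qquad W(x)=ae^{\Phi x}-\int e^{-tx}\mu(dt).\tag{2}$$
*Hence $W'$ is positive and strictly convex. We have $\vartheta_0\in\Theta$ if and only if $W''(u)<0<W''(\bar\vartheta)$, and then $W''(\vartheta_0)=0$.*

*(b) Uniformly over $\mathcal P$, we have $\Phi\le1/u$ and $a\asymp1$. On $\bar\Theta$, we have $W'''\asymp1$ and $|W^{(4)}|\lesssim1$. For $\operatorname{Re}\lambda\ge\gamma/2$,*
$$|\psi|\lesssim|\lambda|^2,\qquad|\psi'|\lesssim|\lambda|,\qquad|\psi''|\lesssim1,\qquad|\psi'''|\lesssim|\lambda|^{-2}.$$
*For $\operatorname{Re}\lambda=\gamma$, we have $|G|\lesssim|\lambda|^{-2}$.*

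Part (a) is known (Loeffen 2008, 2009). We include its short proof because the lower bounds run it in reverse.

## 3 Estimation of Optimal Dividend Barrier

We observe the increments $\Delta_kX=X_{kh}-X_{(k-1)h}$ for $k=1,\dots,n$, where $T=nh$.

**Assumption 1** (Long-term sampling). $T\to\infty$, and $h\le\bar h$ for a fixed $\bar h$.

Limits are taken along any sequence of such designs, and asymptotic inequalities hold from some point of the sequence onward. Throughout, $L=\log T$ and $s=\sigma^2h$. The minimax risk is
$$\mathcal R(T,h)=\inf_{\hat\vartheta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\vartheta-\vartheta_0(P)| .$$
The infimum includes randomized estimators, so it covers the quasi-process estimator with any number of permutations.

Put
$$\varphi_Q=e^{h\psi_Q},\qquad\hat\varphi(\lambda)=\frac1n\sum_{k=1}^ne^{\lambda\Delta_kX},\qquad\|f\|=\sup_{y\in\mathbb R}\frac{|f(\gamma+iy)|}{|\gamma+iy|^2}.$$

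**Definition 2.** Choose $\hat P\in\mathcal P$ such that
$$\|\hat\varphi-\varphi_{\hat P}\|\le\inf_{Q\in\mathcal P}\|\hat\varphi-\varphi_Q\|+hT^{-1/2}.$$
The *minimum distance estimator* is $\tilde\vartheta=\vartheta_0(\hat P)$.

The family $\{\varphi_Q\}$ is separable for $\|\cdot\|$. Taking the first suitable element of a countable dense subfamily makes $\hat P$ measurable.

Fix $\delta\in(0,1/4)$ and a smooth even function $\chi$ that equals $1$ on $[0,1+\delta]$ and $0$ on $[1+2\delta,\infty)$. For $x\in\bar\Theta$ and $\lambda=\gamma+iy$, set
$$K(x,y)=\frac1{2\pi}\chi\Big(\frac{\pi xy}{L}\Big)\lambda^2e^{\lambda x},\qquad Z_Q(x)=\int K(x,y)\,G_Q(\lambda)^2\,\frac{\hat\varphi(\lambda)-\varphi_Q(\lambda)}{h\,\varphi_Q(\lambda)}\,dy .$$
The kernel vanishes for $|y|\ge Y(x):=(1+2\delta)L/(\pi x)$, and $Z_Q$ is real.

**Definition 3.** The *one-step estimator* $\check\vartheta$ is the point of $\bar\Theta$ nearest to $\tilde\vartheta+Z_{\hat P}(\tilde\vartheta)/W'''_{\hat P}(\tilde\vartheta)$.

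Under the true law $P$, define
$$\Lambda=1+\frac{\sqrt T}{h}\|\hat\varphi-\varphi_P\|,\qquad\mathcal E(y)=\exp\Big\{\frac{sy^2}2+h\bar c\,|\gamma+iy|\Big\}.$$

**Lemma 2.** *Under Assumption 1, uniformly over $P\in\mathcal P$, we have $\mathbb E_P\Lambda^2\lesssim1$ and*
$$|G_{\hat P}(\gamma+iy)-G_P(\gamma+iy)|\lesssim\Lambda T^{-1/2}\mathcal E(y),\qquad y\in\mathbb R .$$

## 4 Asymptotic Results

Lemma 2 is uninformative at high frequencies, where the Brownian part hides the claims. The representation (2) lets us recover these frequencies by analytic continuation.

**Lemma 3.** *Let $\eta$ be a real signed measure on $[1/u,\infty)$ with total variation at most $1$. Put*
$$F(z)=\int\frac{\eta(dt)}{z+t},\qquad d(x)=\int(\gamma-t)^2e^{(\gamma-t)x}\,\eta(dt).$$
*The following bounds hold uniformly in $\eta$ and $x\in\bar\Theta$.*

*(a) Suppose Assumption 1 holds, $hL\to0$ and $0<s'\le\bar\sigma^2h+L^{-2}$. If $|F(iy)|\le T^{-1/2}e^{s'y^2/2}$ for all real $y$, then*
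$$\Big|d(x)-\int K(x,y)F(iy)\,dy\Big|\lesssim T^{-1/2}L^{-2}e^{s'Y(x)^2/2}.$$

*(b) If $1\le R\le\ell$ and $|F(iy)|\le e^{-\ell}$ for $|y|\le R$, then $|d(x)|\lesssim\exp(-\kappa\,\ell^{2/3}R^{1/3})$ for a constant $\kappa>0$.*

The next lemma bounds the leading stochastic term of the one-step estimator.

**Lemma 4.** *Suppose Assumption 1 holds and $hL\to0$. Uniformly over $P\in\mathcal P$,*
$$\mathbb E_PZ_P(\vartheta_0)^2\lesssim T^{-1}\big\{1+L^{-3}e^{(1+\delta)sY(\vartheta_0)^2}\big\}.$$

For the lower bounds we perturb $W$ directly, because the barrier depends on $\nu$ in a less tractable way. Call $P_*\in\mathcal P$ a *reference model of index $j\in\mathbb N$* if $\Pi_*$ is the sum of a measure on $[1/j,j]$ and the measure $(jt)^{-1}\mathbf 1_{\{t>j\}}dt$. The second part corresponds to a small gamma process.

**Lemma 5.** *(a) The supremum of $\sigma/\vartheta_0$ over reference models equals $\rho$.*

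*(b) Suppose Assumption 1 holds. Fix a reference model of index $j$, with volatility $\sigma$ and optimal barrier $x_0$. Fix also $A\ge2j$, $\theta\in(0,1)$ and $C_0>0$, and let $1\le M\le C_0/h$. Let $F$ be analytic on $\mathbb C\setminus(-\infty,-A]$ and real on $(-A,\infty)$, with $F(0)=0$. Suppose that*
$$|F(\lambda)|\le C_0(1+|\lambda|)^{-4}\quad\text{on its whole domain},\tag{3}$$
$$|F(\lambda)|\le\frac{C_0}{\sqrt{TM}}\,\frac{e^{\theta s|\lambda|^2/2}}{(1+|\lambda|)^{4}(1+|\lambda|/M)^{2}}\quad\text{for }\operatorname{Re}\lambda>-A.\tag{4}$$
*Then $F$ is the Laplace transform of a function $f\in C^\infty(0,\infty)$, and $\mathcal R(T,h)\gtrsim|f''(x_0)|$.*

The two models compared in part (b) have the same $c$ and $\sigma$. Our lower bounds therefore remain valid when these two parameters are revealed to the statistician.

**Theorem 1.** *Suppose Assumption 1 holds and $h\log T\to0$. Put*
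$$D=\frac{\rho^2h(\log T)^2}{2\pi^2}.$$
*For every fixed $\varepsilon\in(0,1)$, the minimax risk over $\mathcal P$ satisfies*
$$\frac1{\sqrt T}\Big\{1+\frac{e^{(1-\varepsilon)D}}{(\log T)^{3/2}}\Big\}\lesssim\mathcal R(T,h)\lesssim\frac1{\sqrt T}\Big\{1+\frac{e^{(1+\varepsilon)D}}{(\log T)^{3/2}}\Big\}.$$
*The estimator $\check\vartheta$ attains the upper bound when $(1+\delta)(1+2\delta)^2\le1+\varepsilon$.*

**Theorem 2.** *Suppose Assumption 1 holds and $h\log T\ge\tau$ for a fixed $\tau>0$. The minimax risk over $\mathcal P$ satisfies*
$$\log\frac1{\mathcal R(T,h)}\asymp\frac{(\log T)^{5/6}}{h^{1/6}} .$$
*The same relation holds for the maximal risk of $\tilde\vartheta$.*

## 5 Consequences for Sampling Schemes

Recall that $h^*=3\pi^2\rho^{-2}\log\log T/(\log T)^2$.

**Corollary 1.** *Under Assumption 1, the following hold for the class $\mathcal P$.*

1. *If $\limsup h/h^*<1$, then $\mathcal R(T,h)\asymp T^{-1/2}$.*
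2. *If $\liminf h/h^*>1$, then $\sqrt T\,\mathcal R(T,h)\to\infty$.*
3. *$\mathcal R(T,h)=T^{-1/2+o(1)}$ if and only if $h\log T\to0$.*
4. *$\mathcal R(T,h)=O(T^{-\kappa})$ for some $\kappa>0$ if and only if $h\log T=O(1)$.*

The table lists some special cases of the two theorems.

| Mesh $h$ | Minimax risk over $\mathcal P$ |
|---|---|
| $\alpha h^*$, $0<\alpha<1$ | $\mathcal R\asymp T^{-1/2}$ |
| $\alpha h^*$, $\alpha>1$ | $\mathcal R=T^{-1/2}(\log T)^{3(\alpha-1)/2+o(1)}$ |
| $(\log T)^{-\alpha}$, $1<\alpha<2$ | $\log(\sqrt T\,\mathcal R)\sim\rho^2(\log T)^{2-\alpha}/(2\pi^2)$ |
| $(\log T)^{-\alpha}$, $0\le\alpha\le1$ | $\log(1/\mathcal R)\asymp(\log T)^{(5+\alpha)/6}$ |

The simulated model of Shimizu and Shiraishi (2022) has $u=10$, $c=15$, $\sigma=2$ and $r=0.2$, and its measure $\Pi$ is a mass $5$ at $t=1/2$. Its barrier is about $12.94$, so it lies in $\mathcal P$ for suitable class bounds. They report a bias of about $-3$ at $h=1$. Theorem 2 shows that uniformly consistent estimation over $\mathcal P$ is possible at this mesh, but only at a rate slower than every power of $T$.

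These statements are asymptotic, and we make no claim about finite samples or computing time. We do not decide whether the rate $T^{-1/2}$ is attainable when $h/h^*\to1$, and we do not identify the constants in Theorem 2.

## 6 Proofs

We use three standard facts.

**(F1)** Let $b_0,b_1\ge0$, and let $m$ be a measure on $(0,\infty)$ with $\int(1+t)^{-1}m(dt)<\infty$. Functions of the forms
$$b_0+b_1\lambda+\int\frac{\lambda\,m(dt)}{\lambda+t}\qquad\text{and}\qquad b_0+\frac{b_1}\lambda+\int\frac{m(dt)}{\lambda+t}$$
are called complete Bernstein and Stieltjes functions, respectively. A nonzero function is complete Bernstein if and only if its reciprocal is Stieltjes (Schilling, Song and Vondraček 2012, Theorem 7.3).

**(F2)** Let $H$ be analytic on a domain with $|H|\le M_0$, and suppose $\limsup|H|\le\epsilon\le M_0$ at each point of a boundary set $E$. Then $|H(z)|\le M_0(\epsilon/M_0)^{\varpi}$, where $\varpi$ is the harmonic measure of $E$ at $z$. This is the two-constants theorem (Ransford 1995, Section 4.3).

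**(F3)** If $P_0,P_1\in\mathcal P$ have increment densities with $n\int(p_1-p_0)^2/p_0\le C$, then $\mathcal R(T,h)\ge\frac14e^{-C}|\vartheta_0(P_1)-\vartheta_0(P_0)|$. This is Le Cam's two-point bound combined with Tsybakov (2009, Lemmas 2.6 and 2.7). Independent randomization does not affect it.

### 6.1 Proof of Lemma 1

Subtracting $\psi(\Phi)=r$ from (1) gives
$$\psi(\lambda)-r=(\lambda-\Phi)J(\lambda),\qquad J(\lambda)=\frac r\Phi+\frac{\sigma^2}2\lambda+\int\frac\lambda{\lambda+t}\,\frac{\Pi(dt)}{t+\Phi}.\tag{5}$$
By (F1), $1/J$ is a Stieltjes function. It is finite at $0$ and vanishes at infinity, so
$$\frac1{J(\lambda)}=\int\frac{t+\Phi}{\lambda+t}\,\mu(dt)$$
for a measure $\mu$ on $(0,\infty)$. Taking $\lambda=\Phi$ shows that $\mu$ has mass $1/\psi'(\Phi)$. Partial fractions give (2). Since $W'>0$ and $W'''>0$, the rest of (a) follows.

For (b), the inequality $W''(u)<0$ gives
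$$a\Phi^2\le\int t^2e^{-tu}\mu(dt)\le a\Big(\frac2{eu}\Big)^2,$$
so $\Phi\le1/u$. Also $r\le\bar c\Phi+\bar\sigma^2\Phi^2/2$, so $\Phi\asymp1$. By convexity and (1), $r/\Phi\le\psi'(\Phi)\le\bar c+\bar\sigma^2\Phi$, and hence $a\asymp1$. The bounds on $W$ now follow from (2).

For $\operatorname{Re}\lambda>0$ we have $|\lambda+t|\ge\max(t,|\lambda|)$. The $l$-th derivative of the integral in (1) is therefore at most $l!\,\bar c\,|\lambda|^{1-l}$ in modulus. This proves the bounds on $\psi$. Since $\sigma\ge\underline\sigma$, it also proves the bound on $G$ for large $|\lambda|$. For bounded $\lambda$ on the line $\operatorname{Re}\lambda=\gamma$, use (2) and $\gamma-\Phi\ge1/u$. ∎

### 6.2 Proof of Lemma 2

On the strip $\gamma/2\le\operatorname{Re}\lambda\le3\gamma/2$, Lemma 1 gives
$$\mathbb E_P|\hat\varphi(\lambda)-\varphi_P(\lambda)|^2=\frac{e^{h\psi(2\operatorname{Re}\lambda)}-e^{2h\operatorname{Re}\psi(\lambda)}}n\lesssim\frac{h|\lambda|^2}n .$$
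Apply the mean value inequality on discs of radius $\gamma/2$. It bounds $\|\hat\varphi-\varphi_P\|^2$ by a constant times the area integral of $|\hat\varphi-\varphi_P|^2|\lambda|^{-4}$ over the strip. Thus $\mathbb E_P\|\hat\varphi-\varphi_P\|^2\lesssim h/n=h^2/T$, which is the first claim.

Let $\lambda=\gamma+iy$. Definition 2 gives $\|\hat\varphi-\varphi_{\hat P}\|\le h\Lambda T^{-1/2}$, and (1) gives $1/|\varphi_P(\lambda)|\le\mathcal E(y)$. Hence
$$|\varphi_{\hat P}(\lambda)/\varphi_P(\lambda)-1|\le e(y):=2h\Lambda T^{-1/2}|\lambda|^2\mathcal E(y).$$
The function $e$ increases with $|y|$. The function $h(\psi_{\hat P}-\psi_P)$ is a continuous logarithm of the ratio and is real at $y=0$. It is therefore the principal logarithm as long as $e(y)\le1/2$, so
$$|\psi_{\hat P}(\lambda)-\psi_P(\lambda)|\le2e(y)/h\qquad\text{if }e(y)\le1/2.\tag{6}$$
In this case the second claim follows from $G_{\hat P}-G_P=G_{\hat P}G_P(\psi_P-\psi_{\hat P})$ and Lemma 1. If $e(y)>1/2$, it follows from $|G_{\hat P}-G_P|\lesssim|\lambda|^{-2}\le2|\lambda|^{-2}e(y)$. ∎

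### 6.3 Proof of Lemma 3

Put $\Psi(z)=(z+\gamma)^2e^{(z+\gamma)x}F(z)$. Each contour $\Gamma$ below winds counterclockwise around $(-\infty,-1/u]$ at a positive distance from it. Cauchy's formula and Fubini's theorem give
$$d(x)=\frac1{2\pi i}\int_\Gamma\Psi(z)\,dz.\tag{7}$$

**(a)** Write $w=-\xi+i\zeta$ with $\xi,\zeta\ge0$. Put $H(w)=F(i+w)/2$ and $R=\sqrt{L/s'}$. Then $|H|\le1$ on this quadrant. Since $s'R\to0$, we also have $|H(i\zeta)|\le e^{-L/2+s'\zeta^2/2}$ for $0\le\zeta\le R$.

On the quarter disc $|w|<R$, consider the bounded harmonic function
$$U=-\frac L2+\frac L\pi\arctan\frac\xi\zeta+\frac{s'}2(\zeta^2-\xi^2)+s'R\,\xi .$$
On the side $\xi=0$ it equals $-L/2+s'\zeta^2/2$. On the side $\zeta=0$ and on the arc it is nonnegative, because $R\xi\ge\xi^2$. The maximum principle gives $\log|H|\le U$; the single discontinuity of $U$ at the corner is harmless. Therefore
$$\log|H(-\xi+i\zeta)|\le-\frac L2+\frac{s'\zeta^2}2+\Big(\frac L{\pi\zeta}+s'R\Big)\xi .\tag{8}$$
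Outside the quarter disc the right side is nonnegative, so (8) holds on the whole quadrant.

Let $I=[(1+\delta)L/(\pi x),\,Y(x)]$. For $\zeta+1\in I$, the coefficient of $\xi$ in (8) is at most $x/(1+\delta)+o(1)$. Hence, for some $\kappa>0$,
$$|\Psi(-\xi+iy)|\lesssim Ne^{-\kappa\xi}\quad(\xi\ge0,\ y\in I),\qquad N=L^2T^{-1/2}e^{s'Y(x)^2/2}.$$
On this half-strip define $\Psi_0=\Psi$ and $\Psi_{l+1}(z)=\int_0^\infty\Psi_l(z-\xi)\,d\xi$. Then $\Psi_{l+1}'=\Psi_l$, and each $\Psi_l$ satisfies the same bound.

For $y_1\in I$, let $\Gamma$ consist of $[-iy_1,iy_1]$ and the two horizontal half-lines running left from its ends. By (7) and conjugate symmetry,
$$d(x)=\frac1{2\pi}\int_{-y_1}^{y_1}\Psi(iy)\,dy-\frac1\pi\operatorname{Im}\Psi_1(iy_1).$$
Put $\chi_x(y)=\chi(\pi xy/L)$ and integrate this identity against $-\chi_x'(y_1)\,dy_1$ over $I$. We obtain
$$d(x)-\int K(x,y)F(iy)\,dy=\frac1\pi\operatorname{Im}\int_I\chi_x'(y)\Psi_1(iy)\,dy .$$
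After four integrations by parts, the modulus of the right side is at most $\int_I|\chi_x^{(5)}(y)\Psi_5(iy)|\,dy\lesssim NL^{-4}$. This proves (a).

**(b)** The function $F$ need not be bounded near the cut, so we average it. Let
$$H(z)=\int_0^1(1-\alpha)F(\alpha z)\,d\alpha,\qquad\text{so that}\qquad F=(z^2H)''.$$
With $w=z/t$,
$$\int_0^1\frac{1-\alpha}{\alpha z+t}\,d\alpha=\frac{(1+w)\log(1+w)-w}{t\,w^2}.$$
This is $O(1/t)$ uniformly for $w\notin(-\infty,-1]$. Thus $|H|\le M_0$ off $(-\infty,-1/u]$, for a constant $M_0\ge1$.

We have $|H|\le e^{-\ell}$ on $[-iR,iR]$. In the right half-plane, this segment has harmonic measure at least $1/2$ at each point of $(0,R]$. By (F2), $|H|\le M_0e^{-\ell/2}$ on $[0,R]$.

Put $N=\ell^{2/3}R^{1/3}\ge R$, and let $\kappa_0\in(0,1)$ be a small constant. Put $R_1=\kappa_0R$ and $R_2=4\kappa_0N$. The map $\zeta=\sqrt{z-R_1}$ sends $\mathbb C\setminus(-\infty,R_1]$ to the right half-plane. It sends the two sides of $[0,R_1]$ to $[-i\sqrt{R_1},i\sqrt{R_1}]$. On the arc $|z-R_1|=R_2$, $|\arg(z-R_1)|\le3\pi/4$, the harmonic measure of this segment is at least
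$$\frac{2\sqrt{R_1}\operatorname{Re}\zeta}{\pi(|\zeta|+\sqrt{R_1})^2}\ge\kappa_1\sqrt{\frac{R_1}{R_2}}=\frac{\kappa_1N}{2\ell},$$
where $\kappa_1>0$ is absolute. So $|H|\le M_0e^{-\kappa_1N/4}$ on the arc, while $|e^{zx}|\le e^{5\kappa_0\bar\vartheta N}$ there.

Let $\Gamma$ consist of this arc and the two rays $\arg(z-R_1)=\pm3\pi/4$ leaving its ends. On the rays, $\operatorname{Re}z\le-|z-R_1|/4$. Two integrations by parts in (7) give
$$|d(x)|\lesssim\int_\Gamma(1+|z|)^4e^{x\operatorname{Re}z}|H(z)|\,|dz| .$$
If $5\kappa_0\bar\vartheta\le\kappa_1/8$, the arc and the rays each contribute $O(e^{-\kappa N})$ for some $\kappa>0$. ∎

### 6.4 Proof of Lemma 4

Write $x_0=\vartheta_0(P)$, $Y=Y(x_0)$, $\Delta=\Delta_1X$ and $\lambda=\gamma+iy$, and drop the subscript $P$ from $G$ and $\varphi$. Put
$$m(y)=\chi\Big(\frac{\pi x_0y}L\Big)\frac{\lambda^2G(\lambda)^2}{\varphi(\lambda)},\qquad g(w)=\frac1{2\pi}\int m(y)e^{\lambda(w+x_0)}\,dy .$$
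Then $Z_P(x_0)=T^{-1}\sum_k\{g(\Delta_kX)-\mathbb Eg(\Delta)\}$. Define
$$V^2=\int_{-Y}^Y|\lambda|^{-4}e^{(1+\delta)sy^2}\,dy .$$
Expanding the exponential and integrating term by term gives $V^2\lesssim1+Y^{-3}e^{(1+\delta)sY^2}$. Since $Y\asymp L$, it suffices to show
$$\mathbb E\{g(\Delta)-g(0)\}^2\lesssim hV^2.\tag{9}$$

Since $hY\to0$, we have $|1/\varphi|\lesssim e^{sy^2/2}$ for $|y|\le Y$. By Lemma 1 and $s\asymp h$,
$$|m^{(l)}(y)|\lesssim|\lambda|^{-2-l}(1+h|\lambda|^2)^le^{sy^2/2}\lesssim|\lambda|^{-2-l}e^{(1+\delta)sy^2/2},\qquad l=0,1,2 .$$
Hence $\int|m|^2\lesssim V^2$. By the Cauchy–Schwarz inequality, $\int(|m''|+|(\lambda m)''|)\lesssim V$.

*The event $\Delta\ge-u/2$.* For $w\ge-u/2$ we have $w+x_0\ge u/2$. Two integrations by parts then give $|g(w)|+|g'(w)|\lesssim Ve^{\gamma w}$. Up to a constant, the contribution of this event to (9) is at most
$$V^2\,\mathbb E[\Delta^2e^{2\gamma\Delta}]=V^2\varphi''(2\gamma)\lesssim hV^2 .$$

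*The event $\Delta<-u/2$.* Its probability is $O(h)$, because $\mathbb E(e^{\gamma\Delta}-1)^2\lesssim h$. This disposes of the term $g(0)^2$.

Let $p$ be the density of $\Delta$. The Fourier transform of $w^3e^{\gamma w}p(w)$ is
$$\varphi'''(\lambda)=\big(h\psi'''+3h^2\psi'\psi''+h^3\psi'^3\big)(\lambda)\,\varphi(\lambda).$$
Since $|\varphi(\lambda)|\lesssim e^{-sy^2/2}$, Lemma 1 gives $\int|\varphi'''|\,dy\lesssim h+h^2/s+h^3/s^2\lesssim h$. Thus $p(w)\lesssim he^{-\gamma w}\le he^{-2\gamma w}$ for $w<-u/2$. Plancherel's theorem yields
$$\mathbb E[g(\Delta)^2;\Delta<-u/2]\lesssim h\int g(w)^2e^{-2\gamma w}\,dw\lesssim h\int|m|^2\lesssim hV^2 .$$
This proves (9). ∎

### 6.5 Proof of Lemma 5

**(a)** Given $P\in\mathcal P$, keep $c$ and $\sigma$ and replace $\Pi$ by
$$\Pi_j=\Pi|_{[1/j,j]}+(jt)^{-1}\mathbf 1_{\{t>j\}}dt .$$
The net profit condition holds for large $j$. The convex functions $\psi_j$ converge to $\psi$ on $[0,\infty)$, so $\Phi_j\to\Phi$ and $a_j\to a$.

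By (2), the Stieltjes transforms of $\mu_j$ converge to that of $\mu$ for $\lambda>\Phi$. The masses are bounded, so $\mu_j\to\mu$ vaguely on $[0,\infty)$. Hence $W_j''\to W''$ pointwise on $(0,\infty)$. These functions are strictly increasing, so the zero of $W_j''$ converges to $\vartheta_0(P)\in\Theta$. This proves (a).

**(b)** A star marks the quantities of the reference model $P_*$. We multiply $F$ by a small constant $\epsilon_*>0$, depending only on the fixed quantities, and keep the name $F$. We first show that $G_*+F$ belongs to a model $P_1\in\mathcal P$. We then show that the data cannot separate $P_1$ from $P_*$.

*Step 1: the perturbed measure.* The gamma part contributes $-j^{-1}\log(1+\lambda/j)$ to $\psi_*$. For $t\ge2j$ we therefore have $\operatorname{Im}\psi_*(-t+i0)=-\pi/j$ and $|\psi_*(-t+i0)|\lesssim t^2$. By Stieltjes inversion in (2), $\mu_*$ has on $[2j,\infty)$ the density
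$$\frac1{j\,|\psi_*(-t+i0)-r|^2}\gtrsim t^{-4}.$$

By (3) and Cauchy's formula,
$$F(\lambda)=\int_A^\infty\frac{w(t)}{\lambda+t}\,dt,\qquad w(t)=-\frac1\pi\operatorname{Im}F(-t+i0),\qquad|w(t)|\le\epsilon_*C_0t^{-4}.$$
The boundary values exist almost everywhere because $F$ is bounded. So $F$ is the Laplace transform of $f(x)=\int_A^\infty e^{-tx}w(t)\,dt$. Also $\int w=\lim_{\lambda\to\infty}\lambda F(\lambda)=0$. For small $\epsilon_*$, the measure $\mu_1=\mu_*-w(t)\,dt$ is therefore nonnegative and has the same mass as $\mu_*$.

*Step 2: the perturbed model.* With $\Phi=\Phi_*$, the function
$$(\lambda-\Phi)(G_*+F)(\lambda)=\int\frac{t+\Phi}{\lambda+t}\,\mu_1(dt)$$
is Stieltjes. By (F1), its reciprocal $J_1$ is complete Bernstein. Since $F(0)=0$, we have $J_1(0)=r/\Phi$. Put $\psi_1=r+(\lambda-\Phi)J_1$. Then
$$\psi_1-\psi_*=-\frac{(\psi_*-r)^2F}{1+(\psi_*-r)F}.\tag{10}$$

Let $t_*=\min\operatorname{supp}\Pi_*\in[1/j,j]$. On $\operatorname{Re}\lambda\ge-3t_*/4$ we have $|\psi_*-r|\lesssim(1+|\lambda|)^2$. For small $\epsilon_*$, the right side of (10) is therefore analytic there, and
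$$|\psi_1-\psi_*|\lesssim(1+|\lambda|)^4|F|\lesssim1.\tag{11}$$

In particular, $J_1-J_*\to0$ as $\lambda\to+\infty$. So $J_1$ has the form (5), with the same $\sigma$ and a measure $\Pi_1$ satisfying
$$\int\frac{\Pi_1(dt)}{t+\Phi}=\int\frac{\Pi_*(dt)}{t+\Phi}.$$
Multiplying out shows that $\psi_1$ has the form (1), with premium rate
$$\frac r\Phi-\frac{\sigma^2\Phi}2+\int\frac{\Pi_1(dt)}{t+\Phi}=c .$$

By (10), $\psi_1$ is analytic and real across $(-3t_*/4,0]$. Stieltjes inversion shows that $\Pi_1$ has no mass in $(0,3t_*/4)$. The claims thus have exponential moments of every order below $3t_*/4$. The net profit condition holds because $\psi_1'(0)=\psi_*'(0)-r^2F'(0)>0$ for small $\epsilon_*$.

Hence $\psi_1$ defines a model $P_1$, with scale function $W_1=W_*+f$. Since $|f''|\lesssim\epsilon_*$ on $\bar\Theta$, we still have $W_1''(u)<0<W_1''(\bar\vartheta)$, so $P_1\in\mathcal P$. By Lemma 1,
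$$|\vartheta_0(P_1)-x_0|\gtrsim|W_1''(x_0)|=|f''(x_0)|.\tag{12}$$

*Step 3: lower bounds for the reference density.* Let $p_*,p_1$ be the increment densities, and put $b=2t_*/3$. By Markov's inequality, $S_h\le2ch$ with probability at least $1/2$. Conditioning on $S_h$ gives
$$p_*(x)\gtrsim\exp\Big\{-\frac{x^2}{2s}-\frac{cx}{\sigma^2}\Big\},\qquad x>0.\tag{13}$$

Since $\Pi_*([t_*,2b])>0$, we have $\nu_*(dx)\ge\kappa e^{-2bx}dx$ for some $\kappa>0$. Write $S=S'+S''$ with independent summands, where $S'$ is compound Poisson with this smaller Lévy measure. Put $\Delta'=ch+\sigma B_h-S_h''$. Keeping only the event that $S'$ jumps exactly once in $[0,h]$, we get
$$p_*(x)\gtrsim he^{2bx}\,\mathbb E[e^{-2b\Delta'};\Delta'>0]\gtrsim he^{2bx},\qquad x\le0.\tag{14}$$
The last step uses the event $\{S_h''\le2ch,\ ch<\sigma B_h<ch+\sigma\sqrt h\}$, whose probability is bounded below for $h\le\bar h$.

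*Step 4: the distance between the two laws.* Let $\lambda=\xi+iy$ with $\xi\ge-b$. We have $|e^{h\psi_*(\lambda)}|\le e^{h\psi_*(\xi)-sy^2/2}$. Together with (4) and (11), this gives
$$|e^{h\psi_1(\lambda)}-e^{h\psi_*(\lambda)}|\lesssim\frac h{\sqrt{TM}}\,\frac{e^{h\psi_*(\xi)+\theta s\xi^2/2}}{(1+|y|/M)^2}.\tag{15}$$
By (14) and Plancherel's theorem on the line $\xi=-b$,
$$\int_{-\infty}^0\frac{(p_1-p_*)^2}{p_*}\lesssim\frac1h\int(p_1-p_*)^2e^{-2bx}\,dx\lesssim\frac hT .$$

For $x>0$, invert the transform on the line $\xi=x/(2s)$. Using (15) and $h\psi_*(\xi)\le ch\xi+s\xi^2/2$, we find
$$|p_1(x)-p_*(x)|\lesssim h\sqrt{\frac MT}\exp\Big\{-\frac{(3-\theta)x^2}{8s}+\frac{cx}{2\sigma^2}\Big\}.$$
Since $s$ is bounded and $hM\le C_0$, (13) yields
$$\int_0^\infty\frac{(p_1-p_*)^2}{p_*}\lesssim\frac{h^2M}T\int_0^\infty\exp\Big\{-\frac{(1-\theta)x^2}{4s}+\frac{2cx}{\sigma^2}\Big\}dx\lesssim\frac hT .$$
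Thus $n\int(p_1-p_*)^2/p_*\lesssim1$. Now (F3) and (12) finish the proof. ∎

### 6.6 Proof of Theorem 1

**Upper bound.** Write $Q=\hat P$, $x_0=\vartheta_0(P)$, $Y=Y(x_0)$ and $\epsilon=\Lambda T^{-1/2}$. All estimates are uniform over $P\in\mathcal P$. The event $\Lambda>T^{1/3}$ has probability $O(T^{-2/3})$ and the loss is bounded, so we may work on its complement.

Take $F(z)=(G_Q-G_P)(\gamma+z)/(C\Lambda)$ with $C$ a large constant. By Lemma 1, $F$ has the form required in Lemma 3, and
$$d=\frac{W_Q''-W_P''}{C\Lambda}.$$
Put $s'=s+L^{-2}$. Since $hL\to0$, we have $\mathcal E(y)\lesssim e^{s'y^2/2}$. As $W_P''(x_0)=0$, Lemmas 2 and 3(a) give
$$W_Q''(x_0)=\int K(x_0,y)(G_Q-G_P)(\gamma+iy)\,dy+\mathrm{Rem},\qquad|\mathrm{Rem}|\lesssim\epsilon L^{-2}e^{sY^2/2}.\tag{16}$$

For $|y|\le Y(u)$, all fixed powers of $L$, $|\lambda|$ and $\mathcal E(y)$ are at most $T^{o(1)}$. So (16) and Lemma 2 give $|W_Q''(x_0)|\le\epsilon T^{o(1)}$. By Lemma 1, $|\tilde\vartheta-x_0|\le\epsilon T^{o(1)}$.

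On the same range of $y$, the bound (6) applies and gives $|\psi_Q-\psi_P|\le\epsilon T^{o(1)}$. Write $\approx$ for equality up to an error of at most $\epsilon^2T^{o(1)}$. Then
$$G_Q-G_P\approx G_Q^2\,\frac{\varphi_P-\varphi_Q}{h\varphi_Q}\approx G_Q^2\,\frac{\hat\varphi-\varphi_Q}{h\varphi_Q}-G_P^2\,\frac{\hat\varphi-\varphi_P}{h\varphi_P}.$$
Also $|Z_Q'|\le\epsilon T^{o(1)}$ on $\bar\Theta$, so $Z_Q(x_0)\approx Z_Q(\tilde\vartheta)$. Taylor's formula gives $W_Q''(x_0)\approx W_Q'''(\tilde\vartheta)(x_0-\tilde\vartheta)$. Substituting these relations in (16), we obtain
$$W_Q'''(\tilde\vartheta)\Big\{\tilde\vartheta+\frac{Z_Q(\tilde\vartheta)}{W_Q'''(\tilde\vartheta)}-x_0\Big\}\approx Z_P(x_0)-\mathrm{Rem}.$$

Projection onto $\bar\Theta$ does not increase the error. Lemmas 1, 2 and 4 therefore give
$$\mathbb E_P|\check\vartheta-x_0|\lesssim T^{-1/2}\big\{1+L^{-3/2}e^{(1+\delta)sY^2/2}\big\}.$$
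Finally, $sY^2/2\le(1+2\delta)^2D$.

**The lower bound $T^{-1/2}$.** Fix a reference model of index $j$ with barrier $x_0$. The identity
$$\frac1{1+\sqrt z}=\frac1\pi\int_0^\infty\frac{\sqrt t\,dt}{(1+t)(z+t)}$$
shows that the left side is the Laplace transform of a strictly positive function. By convolution, $(1+\sqrt z)^{-14}$ is the Laplace transform of a strictly positive function $q_0$. The Hankel inversion formula shows that $q_0$ is smooth on $(0,\infty)$.

The quantity $e^{Ax_0}(e^{-Ax}q_0)'''(x_0)$ is a cubic polynomial in $A$ with leading coefficient $-q_0(x_0)\ne0$. Fix $A\ge2j$ that is not a root, and put
$$F_0(\lambda)=\lambda\big(1+\sqrt{\lambda+A}\big)^{-14}.\tag{17}$$
Then $|F_0(\lambda)|\lesssim(1+|\lambda|)^{-6}$. Its inverse transform $f_0=(e^{-Ax}q_0)'$ satisfies $f_0''(x_0)\neq0$. Lemma 5(b), applied to $T^{-1/2}F_0$ with $M=1$, gives $\mathcal R(T,h)\gtrsim T^{-1/2}$.

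**The second lower bound.** Fix a small $\delta\in(0,1/4)$. By Lemma 5(a), there is a reference model, of index $j$ say, whose barrier $x_0$ satisfies $\sigma/x_0\ge(1-\delta)\rho$. Put
$$A=2j,\qquad\omega=\frac L\pi,\qquad\omega_1=(1-3\delta)\omega,\qquad k=\frac{(1-\delta)s\omega_1^2}{x_0^2}.$$
Then $k=o(\omega)$ and $k/2\ge(1-\delta)^3(1-3\delta)^2D$. For $\operatorname{Re}x\ge0$, $x\neq0$, define
$$q(x)=\Omega\Big(\omega\log\frac x{x_0}\Big)\,x^7\Big(1+\frac x{\delta x_0}\Big)^{-k-9},\qquad\Omega(t)=e^{i(1-2\delta)t}\Big(\frac{\sin(\delta t/2)}{\delta t/2}\Big)^2 .$$

The entire function $\Omega$ is $O\big((1+|t|)^{-2}e^{-(1-2\delta)\operatorname{Im}t+\delta|\operatorname{Im}t|}\big)$. By Cauchy's estimates, so is each of its derivatives. Leibniz's rule gives, for $0\le l\le7$,
$$|q^{(l)}(x)|\lesssim\omega^l\,\frac{e^{-(1-2\delta)\omega\arg x+\delta\omega|\arg x|}}{(1+\omega|\log(x/x_0)|)^2}\,\Big|1+\frac x{\delta x_0}\Big|^{-k-2}.\tag{18}$$
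Moreover $q^{(l)}(0+)=0$ for $l\le6$. If $\hat q$ is the Laplace transform of $q$, then $z^l\hat q(z)$ is that of $q^{(l)}$ for $l\le7$. We bound $\hat q$ in two ways, each time using $l=0$ and $l=7$.

*On the slit plane.* Rotating the ray of integration to $\arg x=-\frac12\arg z$ continues $\hat q$ analytically to $\mathbb C\setminus(-\infty,0]$. Since $e^{\pi\omega/2}=T^{1/2}$, (18) gives
$$|\hat q(z)|\lesssim\omega^7\,T^{(1-\delta)/2}(1+|z|)^{-7}.\tag{19}$$

*On the right half-plane.* For $\operatorname{Re}z>0$, put $R=\omega_1/|z|$. Deform the path of integration into the segment $[0,iR]$, the quarter circle from $iR$ to $R$, and the half-line $[R,\infty)$. When $\arg x=\alpha\in[0,\pi/2]$,
$$|e^{-zx}|\,e^{-\omega_1\alpha}\le e^{|z||x|\sin\alpha-\omega_1\alpha}.$$
On the first piece this is at most $e^{-(\pi/2-1)\omega_1}\le e^{-\omega_1/2}$. On the other two pieces it is at most $1$, and there $|1+x/(\delta x_0)|^{-k}\le(\delta x_0/R)^k$.

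In the variable $\log x$ the three pieces are straight, and $|x|\,|1+x/(\delta x_0)|^{-2}$ is bounded. The remaining factors in (18) therefore integrate to $O(\omega^{l-1})$. Hence
$$|\hat q(z)|\lesssim\frac{e^{-\omega_1/2}+(\delta x_0|z|/\omega_1)^k}{\omega\,(1+|z|/\omega)^7}\lesssim\frac{\delta^ke^{-k/2}\,e^{(1-\delta)s|z|^2/2}}{\omega\,(1+|z|/\omega)^7}.\tag{20}$$
The last step uses $k=o(\omega)$ and the inequality $t^k\le e^{k(t^2-1)/2}$ with $t=x_0|z|/\omega_1$.

Now set
$$N=T^{-1/2}\omega^{-9/2}\delta^{-k}e^{k/2},\qquad f=N\,(e^{-Ax}\operatorname{Im}q)'.$$
The Laplace transform of $f$ is
$$F(\lambda)=\frac{N\lambda}{2i}\Big\{\hat q(\lambda+A)-\overline{\hat q(\bar\lambda+A)}\Big\}.$$
Since $N=T^{-1/2+o(1)}$, (19) gives (3). The bound (20) gives (4) with $M=\omega$ and $\theta=1-\delta/2$. Also $hM\to0$, so Lemma 5(b) applies.

Because $k=o(\omega)$, the leading term of $f''(x_0)$ is the one in which all three derivatives fall on $\Omega$. We have
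$$\operatorname{Im}\Omega'''(0)=-(1-2\delta)^3-\tfrac12(1-2\delta)\delta^2\ne0 .$$
Consequently
$$\mathcal R(T,h)\gtrsim|f''(x_0)|\gtrsim N\omega^3(1+1/\delta)^{-k}\gtrsim T^{-1/2}L^{-3/2}e^{(1-2\delta)k/2}.$$
For small $\delta$ the exponent is at least $(1-\varepsilon)D$. ∎

### 6.7 Proof of Theorem 2

**Upper bound.** Take $F(z)=(G_{\hat P}-G_P)(\gamma+z)/(C\Lambda)$ as before. Put $\ell=L/4$ and $R=\kappa_2\sqrt{L/h}$, with $\kappa_2$ a small constant. Since $\tau/L\le h\le\bar h$, we have $1\le R\le\ell$ and $\mathcal E(y)\le T^{1/4}$ for $|y|\le R$. Lemmas 1, 2 and 3(b) give
$$|\tilde\vartheta-\vartheta_0|\lesssim|W_{\hat P}''(\vartheta_0)-W_P''(\vartheta_0)|\lesssim\Lambda\exp(-\kappa L^{5/6}h^{-1/6})$$
for some $\kappa>0$. Taking expectations proves the upper bound.

**Lower bound.** Keep the reference model and the constant $A$ used in (17). With $z=\lambda+A$, put
$$F_\beta(\lambda)=F_0(\lambda)\,e^{-\beta/\sqrt z},\qquad\beta_0=L^{5/4}s^{-1/4}.$$
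For $\beta\ge0$, condition (3) holds because $\operatorname{Re}z^{-1/2}>0$.

Let $\beta\ge\beta_0$ and $\operatorname{Re}z>0$, so that $\operatorname{Re}z^{-1/2}\ge(2|z|)^{-1/2}$. If $|z|\le2\sqrt{L/s}$, then $|e^{-\beta/\sqrt z}|\le T^{-1/2}$. Otherwise $T^{-1/2}e^{s|z|^2/8}\ge1$. In both cases
$$|e^{-\beta/\sqrt z}|\le T^{-1/2}e^{s|z|^2/8}\lesssim T^{-1/2}e^{s|\lambda|^2/4}.$$
So (4) holds with $M=1$ and $\theta=1/2$. By Lemma 5(b), uniformly for $\beta\ge\beta_0$,
$$\mathcal R(T,h)\gtrsim|H(\beta)|,\qquad H(\beta)=\frac1{2\pi i}\int_\Gamma\lambda^2e^{\lambda x_0}F_\beta(\lambda)\,d\lambda .$$
Here $\Gamma$ consists of an arc $|z|=R$, $|\arg z|\le3\pi/4$, and the two rays $\arg z=\pm3\pi/4$ leaving its ends. The integral does not depend on $R>0$.

The function $H$ is entire, and $H(0)=f_0''(x_0)\ne0$ by the choice of $A$. Taking $R=1+|\beta|^{2/3}$ gives
$$\log|H(\beta)|\le C(1+|\beta|^{2/3}),\qquad\beta\in\mathbb C .$$
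Apply (F2) in the disc $|\beta|<3\beta_0$ with the segment $[\beta_0,2\beta_0]$ removed. By scaling, the harmonic measure of this segment at $0$ is an absolute constant $\varpi\in(0,1)$. Thus
$$\log|H(0)|\le\varpi\max_{\beta_0\le\beta\le2\beta_0}\log|H(\beta)|+C'(1+\beta_0^{2/3}).$$
Since $\beta_0\to\infty$, some $\beta\in[\beta_0,2\beta_0]$ satisfies $|H(\beta)|\ge\exp(-C''\beta_0^{2/3})$. Finally, $\beta_0^{2/3}\asymp L^{5/6}h^{-1/6}$. ∎

### 6.8 Proof of Corollary 1

We have $D=\frac32(h/h^*)\log L$, so statement 1 follows from Theorem 1.

A finer grid contains more information: $\mathcal R(T,h)\ge\mathcal R(T,h/m)$ for every $m\in\mathbb N$. For statement 2, take $m=\max\{1,\lfloor h/(2h^*)\rfloor\}$. Then $h/m\le4h^*$ and $\liminf h/(mh^*)>1$, and Theorem 1 applied to the mesh $h/m$ gives the claim.

Sufficiency in statement 3 follows from Theorem 1. For necessity, suppose that $hL\ge\tau>0$ along a subsequence, while $\mathcal R(T,h)\le T^{-1/2+\epsilon_T}$ with $\epsilon_T\to0$. We may assume $\epsilon_T\ge L^{-1/2}$. Choose $m$ with $hL/m\sim\sqrt{\epsilon_T}$. Theorem 1 gives $\log\{\sqrt T\,\mathcal R(T,h/m)\}\gtrsim\sqrt{\epsilon_T}\,L$, which is a contradiction.

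For statement 4, suppose first that $hL\to\infty$ along a subsequence. Theorem 2 gives $\log(1/\mathcal R)\asymp L(hL)^{-1/6}=o(L)$ along it. If instead $hL$ is bounded, every subsequence has a further subsequence on which $hL$ converges. On that subsequence, Theorem 1 or Theorem 2 gives a polynomial rate. Hence $\liminf L^{-1}\log(1/\mathcal R)>0$. ∎
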